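# Reranking under Bounded Noise: A Connectivity Threshold for Statistical Query Learning at the Perceptron Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Joshi (2005) train a linear reranker on the pairs specified by a partial order $T$ on $k$ ranks. We determine how the choice of $T$ limits efficient learning from noisy rankings. Suppose that $T$ has a single best rank, the best candidate has margin $\gamma$, and each training ranking is wrong with probability at most $\eta$ given its candidates. Let $\kappa$ be the vertex connectivity of the comparability graph of $T$.

For $\eta\le 1/(4k)$, a new perceptron algorithm learns from $O(\gamma^{-2}\varepsilon^{-2})$ lists a reranker whose first $k-\kappa$ candidates include the best one with probability at least $1-2k\eta-\varepsilon$. In the statistical query model, no shorter list can be learned at this rate. For every fixed $T$ and $\eta>0$, a reliable shorter list requires superpolynomially many queries or a precision corresponding to nearly $\gamma^{-4}$ samples. Without noise, or without limits on computation, about $\gamma^{-2}$ lists suffice to select a single candidate.

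Thus, in this model, selecting the best candidate at the perceptron rate requires the full order, including the comparison between the two worst candidates. We also find the exact threshold for all graded feedback, including splitting.

**Keywords:** reranking, perceptron, partial order, Massart noise, statistical queries, vertex connectivity

## 1. Introduction

A reranker receives a list of candidates and is judged by what it puts at the top. Its training data often say much more than which candidate is best. Shen and Joshi (2005) represent this information by a partial order $T$ on the ranks. Their framework includes separating the winner from the rest, splitting good candidates from bad ones, and using all pairs. Their best experimental results come from using many pairs with uneven margins.

Why should the order of the losers help to find the winner? The usual theory gives no reason. If the winner has margin $\gamma$, a perceptron that sees only the winner makes $O(\gamma^{-2})$ mistakes. With noisy labels, an inefficient learner still needs only about $\gamma^{-2}$ examples. We call this sample size the *perceptron rate*.

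We show that a reason appears when noise and computation are considered together. Let each ranking be wrong with a small probability that may depend on its candidates, and let $T$ have a single best rank. The shortest list of candidates that an efficient statistical query learner can reliably produce at the perceptron rate then has length exactly

$$k-\kappa(T).$$

Here $\kappa(T)$ is the number of ranks that must be deleted to disconnect the graph of comparable pairs. The location of the missing comparisons is irrelevant. Leaving the last two ranks unordered has the same effect as leaving the second and third unordered.

The upper bound comes from a perceptron that updates along a spanning tree with uneven weights. The lower bound applies to statistical query learners with arbitrary output rules. It gives a nearly quadratic gap in sample size. We do not prove that shorter lists require superpolynomially many samples.

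Section 2 reviews earlier work, and Section 3 explains the role of connectivity. Sections 4 and 5 give the model and the algorithm. Section 6 states the theorems, which Section 7 applies to common forms of feedback. The proofs are in the Appendix.

## 2. Previous works

### 2.1. Ranking and reranking

Collins and Duffy (2002) train a perceptron to separate the best candidate from the others. Shen and Joshi (2005) allow any partial order and margin function. They prove convergence on separable data by the method of Novikoff (1962).

Fotakis et al. (2022) learn linear label rankings with bounded noise under Gaussian features. Khetan and Oh (2016) bound the error of rank aggregation using the spectrum of a comparison graph. Their graph joins items across the whole data set and controls statistical accuracy. Ours joins the ranks within one list and controls computation.

### 2.2. Learning with bounded noise

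In the model of Massart and Nédélec (2006), each label is wrong with an instance-dependent probability of at most $\eta$. Diakonikolas, Gouleakis, and Tzamos (2019) learn halfspaces to error $\eta+\varepsilon$ in this model. Efficient statistical query learners cannot in general improve on $\eta$ (Nasser & Tiegel, 2022).

The algorithms closest to ours are those of Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024). They reach this error with $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples, which covers $k=2$. We borrow two ideas from this line of work: making a small update even on correct predictions, and dividing updates by the current score gap plus $\gamma$.

For three or more classes, Diakonikolas et al. (2025) prove superpolynomial statistical query lower bounds under random classification noise. One row of their noise matrix is a convex combination of the others, so some class is mislabeled at least half the time. Our lower bound is quantitatively weaker, but holds when the noise is arbitrarily small at every instance. Robust multiclass algorithms are available under Gaussian features (Diakonikolas, Iakovidis, & Ma, 2026). Our algorithm assumes only bounded features and a margin.

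The lower bound uses three established tools: hidden directions (Diakonikolas, Kane, & Stewart, 2017), pairwise correlations (Feldman et al., 2017), and moment matching by duality (e.g., Diakonikolas et al., 2021). The new steps are the spanning tree update, the moment construction, and its embedding in a given partial order.

## 3. Ranks and connectivity

This section is informal.

### 3.1. Connected comparisons

The *spread* of a set of candidates is its highest true score minus its lowest. A wrong comparison inside the set can move a perceptron away from the target by as much as the spread. The learner does not know the spread, which is a nonlinear function of the target vector.

Suppose that the reported comparisons connect the set. Take a spanning tree and add the difference vectors of its edges, each oriented from worse to better. If the report is correct, the true score of this sum is at least the spread. Adding a small multiple of the sum on every example therefore pays for the occasional wrong report.

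The learner cannot know where its current favorites fall in the true ranking. It therefore needs *every* set of the relevant size to be connected. This is a condition on vertex connectivity.

### 3.2. Disconnected comparisons

Consider three candidates with only the winner reported. Usually the first or the second wins. Occasionally the third wins, and then a correct report says nothing about the other two.

On those occasions the gap between the first two may be large, and a few wrong reports can cancel the evidence from all the other lists. A little more noise conceals the occasions themselves. We will show that the report can be made uncorrelated with every polynomial of degree at most three in the features.

## 4. Models for noisy reranking

### 4.1. Feedback patterns

A *pattern* is a strict partial order $T$ on $\{1,\dots,k\}$. The relation $(i,j)\in T$ means that rank $i$ is above rank $j$. Throughout, we assume that for some $1\le r<k$ the ranks $1,\dots,r$ are mutually incomparable and are above all the other ranks.

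If $r=1$, then $T$ has a *single best rank*. We call $T$ *graded* if the ranks form successive groups and two ranks are comparable exactly when they lie in different groups.

The *comparability graph* joins every two comparable ranks. Let $N$ be the largest size of a set of ranks that induces a disconnected subgraph, with $N=1$ if there is no such set. Then

$$N=k-\kappa(T),\qquad r\le N\le k-1,$$

where $\kappa$ is vertex connectivity and a complete graph has $\kappa=k-1$.

### 4.2. Clusters and reports

A *cluster* is a list $\mathbf c=(\mathbf x_1,\dots,\mathbf x_k)$ of items in the unit ball of $\mathbb R^d$. An unknown unit vector $\mathbf w^*$ gives item $a$ the *true score* $\mathbf w^*\cdot\mathbf x_a$. The $r$ items with the highest true scores are *good*.

A *report* is a bijection $y$ from items to ranks. It is *correct* if

$$(y_a,y_b)\in T\quad\Longrightarrow\quad \mathbf w^*\cdot\mathbf x_a>\mathbf w^*\cdot\mathbf x_b .$$

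Items with $y_a\le r$ are *reported good*. In a correct report these are exactly the good items.

For $0<\gamma\le1$, a $(\gamma,\eta)$-*instance* is a distribution of $(\mathbf c,y)$ such that, almost surely:

1. every good item outscores every item that is not good by at least $\gamma$;
2. $\Pr(y\text{ is incorrect}\mid\mathbf c)\le\eta$.

Incorrect reports are otherwise arbitrary. The learner outputs a rule that selects a *shortlist* of $L$ items from each cluster. A shortlist *misses* if it contains no good item. Ordinary reranking is the case $L=1$.

### 4.3. Statistical queries

A statistical query learner (Kearns, 1998) adaptively submits functions $\phi(\mathbf c,y)\in[-1,1]$. It receives their expectations up to an adversarial error of at most $\tau$, the *tolerance*. Tolerance $\tau$ corresponds to a sample of size about $\tau^{-2}$.

A length $L$ is *attainable at the perceptron rate* for $T$ if the following holds. For every $\varepsilon>0$ there are $\eta,c>0$ and a learner that has expected miss probability at most $\varepsilon$ on every $(\gamma,\eta)$-instance, using $\mathrm{poly}(d,1/\gamma)$ queries of tolerance $c\gamma$.

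## 5. A perceptron algorithm

**Algorithm 1 (spanning tree perceptron).** Set $L=N-r+1$, $\lambda=\eta/(1-k\eta)$, $\alpha=\gamma/(3\sqrt m)$ and $\mathbf w=\mathbf 0$. For each of $m$ clusters:

1. Number the items so that the scores $s_j=\mathbf w\cdot\mathbf x_j$ satisfy $s_1\ge\dots\ge s_k$, breaking ties in a fixed way. Output the first $L$ items. Put
$$h_j=\gamma+s_1-s_{\max(j,N+1)} .$$
2. Read the report, and join two items if their reported ranks are comparable. Choose a spanning tree on the first $N+1$ items. For $j=N+2,\dots,k$, attach item $j$ by an edge to an earlier item.
3. Write each tree edge as $(a,b)$, with $a$ reported above $b$. Put
$$\mathbf z=\sum_{(a,b)}\frac{\mathbf x_a-\mathbf x_b}{h_{\max(a,b)}} .$$
4. If none of the first $L$ items is reported good, let $\ell$ be the last item that is reported good, and put $\mathbf u=(\mathbf x_\ell-\mathbf x_1)/h_\ell$. Otherwise put $\mathbf u=\mathbf 0$.
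5. Put $\Delta=\mathbf u+\lambda\mathbf z$. Replace $\mathbf w$ by the projection of $\mathbf w+\alpha\Delta$ onto the unit ball.

Step 2 is always possible, because every set of more than $N$ ranks is connected. In step 4 we have $\ell\ge L+r=N+1$.

Each cluster takes time $O(k^2+kd)$, as in the fast algorithm of Shen and Joshi. At most $k$ pairs enter an update, and the current weight vector determines which ones. Their weights decrease down the predicted list. For instance, if consecutive scores differ by $\gamma$, then $h_j=j\gamma$ for $j>N$, so the weights are proportional to reciprocal ranks.

## 6. Theoretical justification

### 6.1. Justification for Algorithm 1

**Theorem 1.** *Let $T$ be any pattern as in Section 4.1, let $\eta\le1/(4k)$, and let $L=N-r+1$.*

*(a) On every $(\gamma,\eta)$-instance, the weight vector used in a uniformly random round of Algorithm 1 has expected miss probability at most*
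$$2k\eta+\frac{4}{\gamma\sqrt m}.$$
*The same bound holds for the expected fraction of misses on adaptively chosen clusters with margin $\gamma$, if each report is incorrect with probability at most $\eta$ given its cluster and the past.*

*(b) For $0<\varepsilon\le1$, expected miss probability at most $2k\eta+\varepsilon$ is achievable with $O(d/(\gamma\varepsilon)^2)$ statistical queries of tolerance $\Omega(\gamma\varepsilon)$.*

### 6.2. Shorter lists

**Theorem 2.** *Let $T$ have a single best rank or be graded, and let $1\le L\le N-r$. Fix $\eta,\varepsilon,\delta\in(0,1)$. For every sufficiently small $\gamma$ there is a dimension $d=O(\gamma^{-2})$ with the following property.*

*Suppose that a learner makes at most $\exp(\gamma^{-\delta/3})$ statistical queries, each of tolerance at least $\gamma^{2-\delta}$, and outputs any rule for shortlists of length $L$. Then, on some $(\gamma,\eta)$-instance in $\mathbb R^d$ and for some valid answers, its expected miss probability is at least*
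$$\binom{N-L}{r}\Big/\binom Nr-\varepsilon .$$
*In this instance every two items of a cluster have true scores at least $\gamma$ apart. The implicit constants may depend on $T,\eta,\varepsilon,\delta$.*

For $r=1$ the bound is $1-L/N-\varepsilon$. Up to $\varepsilon$, this is the error of guessing among $N$ candidates.

Theorems 1 and 2 together give the threshold.

**Corollary.** *If $T$ has a single best rank or is graded, the least length attainable at the perceptron rate is*
$$L^*(T)=k-\kappa(T)-r+1 .$$
*The value is unchanged if the learner is allowed tolerance $\gamma^{2-\delta}$, for any fixed $\delta\in(0,1)$.*

### 6.3. The obstacle is computational

**Theorem 3.** *Let $T$ be any pattern as in Section 4.1, and let $L=1$. If $\eta=0$, the ordinary perceptron misses at most $4/\gamma^2$ times. If $\eta\le1/2$, a learner with unlimited computation and $m$ examples from a $(\gamma,\eta)$-instance achieves expected miss probability at most*
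$$2\eta+\frac{8}{\gamma^2m}+\sqrt{\frac{8\ln(mk+1)}{\gamma^2m}} .$$

This theorem follows from standard arguments. It shows that, up to a logarithm, the data at the perceptron rate already contain the information that the learners of Theorem 2 fail to extract.

## 7. Examples and discussion

*Table 1. The threshold for common forms of feedback.*

| Feedback | $N$ | $L^*$ |
|---|---|---|
| Full order | $1$ | $1$ |
| Full order except the last pair, $k\ge3$ | $2$ | $2$ |
| Best $t<k$ in order, the rest unordered | $k-t$ | $k-t$ |
| Winner only | $k-1$ | $k-1$ |
| Winner, and all pairs more than $t$ ranks apart, $k\ge2t+2$ | $2t+1$ | $2t+1$ |
| $r$-splitting | $\max(r,k-r)$ | $\max(1,k-2r+1)$ |
| Grades of sizes $k_1,k_2,\dots$, best first | $\max_i k_i$ | $\max_i k_i-k_1+1$ |

For graded patterns, every disconnected set lies within one grade. This gives all rows but the fifth. In the fifth, a disconnected set spans at most $2t+1$ consecutive ranks, and a rank together with its $t$ neighbors on each side attains this size. The largest antichain there has only $t+1$ elements, so the threshold differs from the width of $T$.

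Connectivity is at most the minimum degree. For $r=1$, attaining length $L$ therefore requires each rank to be comparable with at least $k-L$ others, so that

$$|T|\ge k(k-L)/2 .$$

Short lists thus require almost all pairs to be available, although Algorithm 1 uses only $k$ of them at a time. For splitting, a single good item can be selected at the perceptron rate exactly when at least half the items count as good.

Our results do not cover orders that lack a cut below their best ranks. These include the two restricted sets of pairs that Shen and Joshi used with uneven margins for machine translation. For $r>1$, the lower bound is proved only for graded patterns. We also leave open whether some larger polynomial sample size allows efficient learning below the threshold.

## 8. Conclusions

Comparisons among losing candidates let a learner offset the damage done by wrong reports. Under a margin and bounded noise, vertex connectivity measures this ability exactly for statistical query learning at the perceptron rate, both for patterns with a single best rank and for graded patterns. Among patterns with a single best rank, only the full order allows the best candidate itself to be selected at that rate.

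## Appendix

### Proof of Theorem 1

Fix a round, its weight vector $\mathbf w$ and its cluster. Number the items as in step 1. Let $I\in\{0,1\}$ indicate a miss, and put

$$M=\max_{j>N}\ \frac1{h_j}\ \max_{a,b\le j}\ \mathbf w^*\cdot(\mathbf x_a-\mathbf x_b).$$

Neither $I$ nor $M$ depends on the report.

*Any report.* For a tree edge $(a,b)$, let $j=\max(a,b,N+1)$. The denominator of its term in $\mathbf z$ is $h_j$, and $|s_a-s_b|\le h_j$. There are $k-1$ edges, so

$$\mathbf w\cdot\mathbf z\le k-1,\qquad \mathbf w^*\cdot\mathbf z\ge-(k-1)M .$$

If $\mathbf u\ne\mathbf 0$, then $\ell>N$ and $s_\ell\le s_1$. Hence $(\mathbf w^*-\mathbf w)\cdot\mathbf u\ge-M$, and

$$(\mathbf w^*-\mathbf w)\cdot\Delta\ge-M-\lambda(k-1)M-\lambda(k-1).\tag{1}$$

*A correct report.* Now every term of $\mathbf w^*\cdot\mathbf z$ is nonnegative. Take $j$ attaining the maximum in $M$. Within the first $j$ items, the tree contains a path from the item of highest true score to the item of lowest true score. Its edges have denominators at most $h_j$. The triangle inequality gives $\mathbf w^*\cdot\mathbf z\ge M$.

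If $I=0$, then $\mathbf u=\mathbf 0$. If $I=1$, then item $\ell$ is good and item 1 is not, so

$$(\mathbf w^*-\mathbf w)\cdot\mathbf u\ge\frac{\gamma+s_1-s_\ell}{h_\ell}=1 .$$

Therefore

$$(\mathbf w^*-\mathbf w)\cdot\Delta\ge I+\lambda M-\lambda(k-1).\tag{2}$$

Let $\eta'\le\eta$ be the conditional probability of an incorrect report. On averaging (1) and (2), the coefficient of $M$ is $\lambda(1-k\eta')-\eta'\ge0$. Thus

$$\mathbb E[(\mathbf w^*-\mathbf w)\cdot\Delta\mid\text{past},\mathbf c]\ge(1-\eta)I-\lambda(k-1).\tag{3}$$

Our assumptions give $\eta\le1/8$, $\lambda\le4\eta/3$ and $\lambda(k-1)\le1/3$. In particular, $\|\Delta\|\le8/(3\gamma)<3/\gamma$. Projection does not increase the distance to $\mathbf w^*$, so

$$\|\mathbf w_{t+1}-\mathbf w^*\|^2\le\|\mathbf w_t-\mathbf w^*\|^2-2\alpha(\mathbf w^*-\mathbf w_t)\cdot\Delta_t+9\alpha^2/\gamma^2 .$$

Summing over the rounds gives

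$$\sum_{t=1}^m(\mathbf w^*-\mathbf w_t)\cdot\Delta_t\le\frac1{2\alpha}+\frac{9\alpha m}{2\gamma^2}=\frac{3\sqrt m}{\gamma}.\tag{4}$$

By (3) and (4), the expected fraction of misses is at most

$$\frac87\left(\frac43k\eta+\frac3{\gamma\sqrt m}\right)\le2k\eta+\frac4{\gamma\sqrt m}.$$

For independent examples, this expected fraction equals the expected miss probability of a random iterate. This proves (a).

For (b), we use a result of Feldman, Guzmán, and Vempala (2017). The mean of a random vector in the unit ball of $\mathbb R^d$ can be estimated to Euclidean error $\beta$ with $O(d)$ statistical queries of tolerance $\Omega(\beta)$.

Replace each update by an estimate of its mean with error at most $\varepsilon/6$. Tolerance $\Omega(\gamma\varepsilon)$ suffices for this. The estimates have norm at most $3/\gamma$, so (4) holds for them. Since $\|\mathbf w^*-\mathbf w_t\|\le2$, the bound on the miss probability grows by at most $\frac87\cdot\frac{\varepsilon}{3}<\frac\varepsilon2$. Take $m=\lceil64/(\gamma\varepsilon)^2\rceil$. $\square$

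### Proof of Theorem 2

Decreasing $\eta$ only strengthens the claim, so assume $\eta\le\varepsilon/4$. Note that $N\ge r+1\ge2$.

We construct reports that conceal one binary decision, then a distribution whose first three moments do not depend on the report. We finish by hiding this distribution in high dimension.

#### A. The reports

Let $B$ be a disconnected set of $N$ ranks. Split it into nonempty sets $B_1,B_2$ with $|B_1|\le|B_2|$ and no comparable pair between them. If $T$ is graded, take $B$ to be a largest grade and $|B_1|=1$.

No rank $c\notin B$ lies between two ranks of $B$. Indeed, those two ranks would be comparable and so belong to the same part. By transitivity, $c$ would be incomparable with the entire other part. Then $B\cup\{c\}$ would be a larger disconnected set.

Let $U$ be the set of ranks outside $B$ that are above some rank of $B$. Let $D$ contain the remaining ranks outside $B$. By the preceding paragraph, no rank of $B$ is above a rank of $U$. By definition and transitivity, no rank of $D$ is above a rank of $U\cup B$. Consequently, linear extensions of $U$, $B$ and $D$, concatenated in this order, form a linear extension of $T$.

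Divide the $k$ items into $N$ *contenders*, $|U|$ *movers* and $|D|$ *fillers*. The movers and the fillers have fixed internal orders.

Make the contenders the leaves of a binary tree. The root has $|B_1|$ leaves on its left and $|B_2|$ on its right. Every other internal node has a single leaf on its left. Thus every internal node has at most $|B_1|$ left leaves and at most $|B_2|$ right leaves.

A sign vector $\sigma$ on the $N-1$ internal nodes orders the contenders: the left leaves of node $\nu$ precede its right leaves if $\sigma_\nu=1$, and follow them otherwise. Define two orders of the cluster:

- the *front order* of $\sigma$ lists the contenders, then the movers, then the fillers;
- the *back order* of $\sigma$ lists the movers, then the contenders, then the fillers.

For each $\sigma$, fix a report that is correct for its front order. We say that this report has *front type* $\sigma$. Its reported good items are the first $r$ contenders.

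**Lemma 1.** *For each node $\nu$ and each choice $\sigma_{-\nu}$ of the other signs, there is a single report that is correct for the back order under both values of $\sigma_\nu$.*

*Proof.* Let $\nu$ have $n_1$ left leaves and $n_2$ right leaves. Together they form an interval among the contenders. The number $a$ of contenders before this interval does not depend on $\sigma_\nu$. Since $a+n_1+n_2\le N$, we can write $a=a_1+a_2$ with $0\le a_i\le|B_i|-n_i$.

Cut a linear extension of each $B_i$ into its first $a_i$ ranks, its next $n_i$ ranks, and the rest. Assign ranks in order as follows:

- the first $a$ contenders receive the two initial pieces, concatenated;
- the left leaves of $\nu$ receive the middle piece of $B_1$;
- the right leaves of $\nu$ receive the middle piece of $B_2$;
- the remaining contenders receive the two final pieces, concatenated.

Give the movers and the fillers linear extensions of $U$ and $D$.

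For either value of $\sigma_\nu$, the ranks of the contenders appear as an interleaving of the two linear extensions. This is a linear extension of $B$. The whole back order therefore gives a linear extension of $T$. $\square$

We say that this report has *back type* $(\nu,\sigma_{-\nu})$.

Every set of $r$ contenders comes first for some $\sigma$. If $r=1$, choose the signs along the path to the desired leaf. If $T$ is graded, every internal node has one left leaf, and we give the node sign $1$ exactly when that leaf is in the desired set.

We can therefore choose a strictly positive probability vector $\pi$ on the types with two properties. First, conditional on a front type, the reported good set is a uniformly random set of $r$ contenders. Second, the total probability of the back types satisfies

$$\pi_{\rm back}\le\frac\eta2\min_\sigma\pi_\sigma .\tag{5}$$

#### B. Matching three moments

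Let $\xi=(q,(p_\nu)_\nu)\in\mathbb R^N$. The signs of the $p_\nu$ will order the contenders, and the sign of $q$ will select the front or the back order.

Let $\Omega$ be the set where no coordinate of $\xi$ is zero. Associate an open region with each type:

$$R_\sigma=\{\xi\in\Omega:\ q<0,\ \sigma_\mu p_\mu>0\text{ for all }\mu\},$$

$$R_{(\nu,\sigma_{-\nu})}=\{\xi\in\Omega:\ q>0,\ \sigma_\mu p_\mu>0\text{ for all }\mu\ne\nu\}.$$

Let $Z$ be Gaussian in $\mathbb R^N$ with identity covariance and mean $(-2,0,\dots,0)$.

**Lemma 2.** *There is a joint distribution of a type $\theta\sim\pi$ and a vector $\xi$ such that:*

*(i) given $\theta$, the vector $\xi$ has a bounded density supported on a compact subset of $\Omega$;*

*(ii) given $\theta$, its moments of degree at most three equal those of $Z$;*

*(iii) $\Pr(\xi\notin R_\theta\mid\xi)\le\eta$ almost surely.*

*Proof.* Call a family $(f_\theta)$ of bounded nonnegative measurable functions with compact support in $\Omega$ *legal* if, at every $\xi$,

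$$\sum_{\theta:\,\xi\notin R_\theta}f_\theta(\xi)\le\eta\sum_{\theta:\,\xi\in R_\theta}f_\theta(\xi).$$

The arrays of moments of degree at most three of legal families form a convex cone in a finite-dimensional space. It suffices to show that this cone contains the array whose $\theta$-component is $\pi_\theta$ times the moments of $Z$.

Suppose that it does not. Then some nonzero linear functional is nonnegative on the cone and nonpositive at this array. This form of separation does not require the cone to be closed. The functional is a family of polynomials $F_\theta$ of degree at most three, not all zero, with

$$\sum_\theta\pi_\theta\,\mathbb EF_\theta(Z)\le0.\tag{6}$$

The indicator of a small cube in $R_\theta$, placed in component $\theta$, is a legal family. It remains legal if we also place $\eta$ times this indicator in another component $\theta'$. Shrinking the cube and using continuity, we obtain

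$$F_\theta\ge0\quad\text{and}\quad F_\theta+\eta F_{\theta'}\ge0\qquad\text{on }\overline{R_\theta},\text{ for all }\theta,\theta'.\tag{7}$$

We show that (6) and (7) force all the polynomials to vanish.

*Step 1: no polynomial contains $p_\nu^3$.* Take a back type $\theta$ with node $\nu$. The closure of its region contains the line on which $q=1$, $p_\nu$ is arbitrary, and all other coordinates are zero. A polynomial of degree at most three that is nonnegative on a line has no cubic term along it. Apply this to $F_\theta$ and to $F_\theta+\eta F_{\theta'}$, for every $\theta'$.

*Step 2: the terms that are even in every $p_\nu$ vanish.* These terms of $F_\theta$ have the form

$$A_\theta(q)+\sum_\nu C_{\theta,\nu}(q)\,p_\nu^2 .$$

All other terms have mean zero under $Z$.

Let $Q$ be uniform on $[-2-\sqrt3,\,-2+\sqrt3]$. It takes only negative values and has the same first three moments as the first coordinate of $Z$. Hence

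$$e_\theta:=\mathbb EF_\theta(Z)=\mathbb E\Big[A_\theta(Q)+\sum_\nu C_{\theta,\nu}(Q)\Big].$$

Fix a front type $\sigma$, a node $\nu$ and a value $q<0$. Set $p_\mu=0$ for $\mu\ne\nu$. By Step 1, the polynomials in (7) become polynomials of degree at most two in $p_\nu$. They are nonnegative on the ray $\sigma_\nu p_\nu\ge0$, so their constant and quadratic coefficients are nonnegative. Thus, for $q<0$ and every $\theta$,

$$A_\sigma\ge0,\quad C_{\sigma,\nu}\ge0,\quad A_\sigma+\eta A_\theta\ge0,\quad C_{\sigma,\nu}+\eta C_{\theta,\nu}\ge0.\tag{8}$$

It follows that $e_\sigma\ge0$ and $e_\theta\ge-e_\sigma/\eta$. Using the latter bound for the back types, together with (5) and (6), we get

$$0\ge\sum_\theta\pi_\theta e_\theta\ge\frac12\sum_\sigma\pi_\sigma e_\sigma .$$

So $e_\sigma=0$ for every front type. The polynomials $A_\sigma$ and $C_{\sigma,\nu}$ are nonnegative on the support of $Q$, so they vanish identically.

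Now (8) shows that $A_\theta$ and $C_{\theta,\nu}$ are nonnegative for $q<0$, for every type $\theta$. By (6), these polynomials vanish as well.

*Step 3: nothing remains.* Choose an inclusion-minimal set $S$ of nodes such that some $F_\theta$ stays nonzero when all $p_\mu$ with $\mu\notin S$ are set to zero. Restrict all the polynomials in this way. Step 2 gives $S\ne\emptyset$. By minimality, every restricted polynomial is divisible by $p_\nu$ for each $\nu\in S$.

Fix $\nu\in S$ and a back type $\theta$ with node $\nu$. On a nonempty open set of values of the other remaining variables, both $F_\theta$ and $F_\theta+\eta F_{\theta'}$ are nonnegative for all real $p_\nu$. Both vanish at $p_\nu=0$, so their derivatives in $p_\nu$ vanish there. These derivatives are polynomials in the other variables and hence vanish identically. Therefore $p_\nu^2$ divides every restricted $F_{\theta'}$.

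Thus $\prod_{\nu\in S}p_\nu^2$ divides a nonzero polynomial of degree at most three, which forces $S=\{\nu\}$. The only possible terms are then $C_{\theta',\nu}(q)p_\nu^2$ and $p_\nu^3$. Steps 1 and 2 exclude both, a contradiction. $\square$

#### C. The instances

Take $(\theta,\xi)$ from Lemma 2. There is a constant $K\ge1$ such that every coordinate of $\xi$ has absolute value in $[1/K,K]$. For a small constant $\zeta>0$, define scores as follows:

- a contender scores $\sum_\nu\zeta^{1+\operatorname{depth}(\nu)}p_\nu$, summed over the nodes that have it among their left leaves;
- the $j$th mover scores $q-j\zeta$;
- the $j$th filler scores $-2K-j$.

Two contenders with lowest common ancestor $\nu$ have left-minus-right score difference $\zeta^{1+\operatorname{depth}(\nu)}(p_\nu+O(\zeta))$. All contenders have scores $O(\zeta)$. For small enough $\zeta$, the scores therefore induce the front order of $\operatorname{sign}(p)$ when $q<0$, and its back order when $q>0$. All score gaps are bounded below by a positive constant.

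Let $y$ be the report of type $\theta$. It is correct whenever $\xi\in R_\theta$.

Put $\xi'=\xi-\mathbb EZ$, and write the score of item $a$ as $c_a+\mathbf b_a\cdot\xi'$. Let $G$ be an $N\times n$ standard Gaussian matrix, independent of $(\theta,\xi)$. For a unit vector $\mathbf v\in\mathbb R^n$, set

$$X=\xi'\mathbf v^\top+G(I_n-\mathbf v\mathbf v^\top),\qquad \mathbf x_a=\frac{(c_a,\ X^\top\mathbf b_a)}{K'\sqrt n},\qquad \mathbf w^*=\frac{(1,\mathbf v)}{\sqrt2}.\tag{9}$$

The true scores are the scores defined above, divided by $K'\sqrt{2n}$. Let $P_{\mathbf v}$ be the distribution of $(\theta,X)$.

To obtain bounded items, replace $G$ by zero whenever $\|G\|_F^2>2Nn$, and call the resulting distribution $P'_{\mathbf v}$. It is within $e^{-\Omega(n)}$ of $P_{\mathbf v}$ in total variation. For a large enough constant $K'$, all its items lie in the unit ball.

The modified $G$ is still independent of $(\theta,\xi)$. By Lemma 2(iii), the report is incorrect with probability at most $\eta$ given $(\xi,G)$, and hence also given the cluster.

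All true score gaps are at least $c/\sqrt n$ for a constant $c>0$. With $n=\lfloor c^2/\gamma^2\rfloor$, each $P'_{\mathbf v}$ therefore gives a $(\gamma,\eta)$-instance in dimension $n+1$.

#### D. The query bound

Let $P_0$ be the distribution under which $\theta\sim\pi$ and $X$ is an independent standard Gaussian matrix. The map from $X$ to the cluster in (9) does not involve $\mathbf v$, so queries are functions of $(\theta,X)$. Extend queries and shortlist rules in a fixed way to clusters outside the unit ball.

The density of $P_{\mathbf v}$ with respect to $P_0$ is $1+g_\theta(X\mathbf v)$. Here $1+g_\theta$ is the density of $\xi'$ given $\theta$, relative to the standard Gaussian. By Lemma 2, $g_\theta$ is bounded and has no Hermite components of degree at most three.

For unit vectors $\mathbf v,\mathbf v'$, the vectors $X\mathbf v$ and $X\mathbf v'$ are standard Gaussian under $P_0$, with correlation $\rho=\mathbf v\cdot\mathbf v'$ in each coordinate. Writing $g_\theta^{(j)}$ for the Hermite component of degree $j$, we have

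$$\big|\mathbb E_0[g_\theta(X\mathbf v)g_\theta(X\mathbf v')]\big|=\Big|\sum_\theta\pi_\theta\sum_{j\ge4}\rho^j\|g_\theta^{(j)}\|_2^2\Big|\le H\rho^4,\tag{10}$$

where $H$ does not depend on $n$.

For large $n$ there is a set $V$ of at least $\exp(n^{\delta/4}/5)$ unit vectors whose pairwise inner products have absolute value at most $n^{\delta/8-1/2}$. Normalized random sign vectors give such a set, by Hoeffding's inequality and a union bound.

Put $\tau=\gamma^{2-\delta}$, so that $\tau^2=\Theta(n^{\delta-2})$. For distinct members of $V$, the bound in (10) is at most $Hn^{\delta/2-2}$. This is at most $\tau^2/8$ when $\gamma$ is small.

Say that a query $\phi$ *exposes* $\mathbf v$ if $|\mathbb E_{\mathbf v}\phi-\mathbb E_0\phi|>\tau/2$. Let $W\subseteq V$ consist of the exposed vectors for which this difference has a given sign. By Cauchy–Schwarz and (10),

$$\frac{|W|^2\tau^2}{4}\le\mathbb E_0\Big(\sum_{\mathbf v\in W}g_\theta(X\mathbf v)\Big)^2\le H|W|+\frac{|W|^2\tau^2}{8}.$$

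So $|W|\le8H/\tau^2$, and each query exposes at most $16H/\tau^2$ vectors. If $\mathbf v$ is not exposed and $\gamma$ is small, then $\mathbb E_0\phi$ is within $\tau$ of the expectation under $P'_{\mathbf v}$.

Fix the learner's random bits and answer every query by its expectation under $P_0$. After the learner outputs a rule, append one more query: the probability that its shortlist contains no reported good item. The fraction of $V$ exposed by any of these queries is at most

$$\frac{16H\,(\exp(\gamma^{-\delta/3})+1)}{\tau^2|V|}=o(1),$$

because $\ln|V|=\Omega(\gamma^{-\delta/2})$.

Under $P_0$ the report is independent of the cluster. Conditional on a front type, the reported good set is uniform among the sets of $r$ contenders. The appended query therefore has expectation at least $(1-\eta)b$, where

$$b=\binom{N-L}{r}\Big/\binom Nr .$$

On each instance $P'_{\mathbf v}$, let the oracle return $\mathbb E_0\phi$ whenever this answer is valid, and the exact expectation otherwise. If $\mathbf v$ is not exposed, the learner follows the run above. Reports are incorrect with probability at most $\eta$, so its miss probability is at least $(1-\eta)b-\tau-\eta$.

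Averaging over the random bits and over $V$ gives some $\mathbf v$ with expected miss probability at least $b-2\eta-o(1)$. This is at least $b-\varepsilon$ for small $\gamma$. $\square$

### Proof of Theorem 3

Consider a perceptron that, whenever its top item $b$ is not good, adds $\mathbf x_a-\mathbf x_b$ for a good item $a$. Each update increases $\mathbf w^*\cdot\mathbf w$ by at least $\gamma$ and $\|\mathbf w\|^2$ by at most 4. There are therefore at most $J=\lfloor4/\gamma^2\rfloor$ updates. This proves the first claim.

For the second, we use the expert construction of Ben-David, Pál, and Shalev-Shwartz (2009). An expert is a perceptron with at most $J$ prescribed updates, each specified by a round and an item $a$. There are at most $(mk+1)^J$ experts. For every sequence of clusters, one of them misses at most $J$ times, and its identity does not depend on the reports.

Charge loss 1 for choosing an item that is not reported good. That expert has expected total loss at most $J+\eta m$. Exponential weighting over $E$ experts has expected regret at most $\sqrt{(m/2)\ln E}$ for losses in $[0,1]$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).

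Each miss by the learner has conditional expected loss at least $1-\eta\ge1/2$. Its expected fraction of misses is therefore at most

$$2\eta+\frac{2J}m+\sqrt{\frac{2J\ln(mk+1)}m}.$$

Output the randomized rule used in a uniformly random round. $\square$
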